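\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\HV}{\mathsf{HV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}

\title{\textbf{What Can a Budget Teach? Classifying Preference Learning and Partial Monitoring under Constrained Resources}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
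\maketitle

\begin{abstract}
We study reward maximization under hard resource budgets when rewards are not observed, as in dueling bandits and, more generally, stochastic partial monitoring. Without budgets, a finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$. We develop the corresponding theory with budgets. A two-point quantity, the \emph{hidden value}, determines the minimax regret of every finite game at every horizon $T$ and budget $B$, up to logarithms, factors polynomial in the dimension, and the usual additive term $\OPT/\sqrt B$. One algorithm, based on linear programming, attains it in all games. For budgets proportional to $T$ we deduce a classification: the regret is $\tO(\sqrt T)$, or linear, or $\tilde\Theta(T^\alpha)$ for a rational $\alpha\in(1/2,2/3]$. Every such $\alpha$ occurs, already in dueling bandits, and a single resource is enough to produce the rate $T^{3/5}$. We also settle the Condorcet problem left open by Deb and Saha: with $K$ arms, winning margin $\Delta$ and $B\le T/8$, the minimax regret is $\tilde\Theta\big(T\min\{1,(K/B)^{1/3}+K/(B\Delta^2)\}\big)$.
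\end{abstract}

\section{Introduction}

In a multi-armed bandit, the learner sees the reward of the action it takes. Many applications offer less. In \emph{Dueling Bandits} the learner sees only which of two items was preferred \citep{yue12}. In \emph{partial monitoring} it sees an arbitrary signal of a hidden outcome. The price of such indirect feedback is well understood: the classification theorem says that every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ \citep{bartok14,ls19}.

Actions also consume resources, such as money, inventory or annotator time. When rewards are observed, this is the \emph{Bandits with Knapsacks} problem, and a budget proportional to $T$ leaves the $\sqrt T$ rate intact \citep{bks18}. \citet{deb23} noticed that budgets interact with preference feedback in a different way. Two cheap arms may be comparable only through an expensive third, so a budget limits what can be learned as well as what can be earned. They gave hard examples and an algorithm for Borda scores, and left open both Condorcet scores and more general models. This raises a general question: for a given feedback structure and budget, what is the best possible regret?

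\textbf{Informal Problem Setup:} In each round the learner takes an action, earns an unseen reward, and observes signals that include its consumption of $d$ resources. The laws of the signals and the mean rewards depend on an unknown parameter. Play stops after $T$ rounds or when a budget $B$ is exceeded. Regret is measured against the usual linear program (LP); see Section~\ref{sec:prelim}.

\subsection{Our Contributions}

The classical theory cuts the parameter space into polyhedral cells, one for each optimal action, and examines neighboring cells. Unknown consumptions destroy this structure. The feasible set is itself unknown, the optimal value is neither convex nor piecewise linear, and overspending in one round can be repaid in another. We work directly with the value of the LP.

\begin{enumerate}
\item \textbf{Lower Bounds:} We define the hidden value $\HV(T,B)$. It is the largest gain from telling apart two instances that no near-optimal use of the budget can tell apart. In every game the minimax regret is at least $\HV/5$, up to the additive knapsack term (Theorem~\ref{thm:lower}).

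\item \textbf{Algorithm and Upper Bounds:} We solve the LP at a central point of a confidence set, with a bonus proportional to $1/n$ for an action played $n$ times. This matches the lower bound in every game and at every budget, up to logarithms and a polynomial in the size of the game. A variant has no dependence on the number of actions or symbols (Theorem~\ref{thm:upper}).

\item \textbf{Classification:} For $B$ proportional to $T$, the regret exponents above $1/2$ are exactly $1$ and the rationals in $(1/2,2/3]$, and we characterize the learnable games. The new exponents come from unknown consumptions and disappear when consumptions are known (Theorems~\ref{thm:class} and~\ref{thm:exotic}).

\item \textbf{Condorcet Scores:} With an unknown winner, the Condorcet score is discontinuous in the preference matrix and needs a separate argument. We determine its minimax regret in $K$, $B$, $T$ and the margin, up to logarithms (Theorems~\ref{thm:cwlower} and~\ref{thm:cwupper}).
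\end{enumerate}

\section{Related Works}

\textbf{Dueling Bandits:}
Without constraints, the minimax regret is of order $\sqrt{KT}$ for Condorcet scores \citep{sg22} and about $K^{1/3}T^{2/3}$ for Borda scores \citep{skm21}. \citet{gajane15} cast utility-based duels as partial monitoring. The constrained problem is due to \citet{deb23}. Its conference version \citep{deb24} states a Borda bound of $\tO((\OPT/B+1)K^{1/3}T^{2/3})$. We know of no earlier algorithm for the constrained Condorcet problem. Our hard instances for it reuse their idea of an expensive winner, and the cube-root term resembles that of bandits with paid observations \citep{seldin14}.

\medskip\noindent
\textbf{Constrained Bandits:}
Following \citet{bks18}, knapsack constraints have been handled by optimism \citep{ad14,ad16,ss21} and by primal-dual methods \citep{imm22,ssf23}. These works assume that the chosen action reveals its reward. \citet{kp17} obtain worst-case rates for approachability under partial monitoring, where the target set is given in advance.

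\medskip\noindent
\textbf{Partial Monitoring:}
\citet{klk23} show that information-directed sampling \citep{rv14} attains the classical rates in finite-action linear games. \citet{bal26} give efficient contextual algorithms. \citet{lat22} obtains other exponents with infinitely many outcomes, and the exponent $4/7$ for Rustichini's regret. The decision-estimation coefficient \citep{fkqr21,fgh23} applies to general models whose regret is a sum of per-round gaps. None of these works has resource constraints. We take from them the idea of trading reward against information. Two-point moduli over convex models go back to \citet{dl91} in estimation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Existing Concepts from Dueling Bandits}

In a duel between arms $x,y\in[K]$, arm $x$ wins with probability $P(x,y)=1-P(y,x)$.

\begin{definition}[\textbf{Scores}]
An arm $x^{(c)}$ is a \emph{Condorcet winner with margin $\Delta>0$} if $P(x^{(c)},y)\ge\frac12+\Delta$ for all $y\ne x^{(c)}$. The \emph{Condorcet score} of $x$ is $c(x)=P(x,x^{(c)})$. Its \emph{Borda score} is the average of $P(x,y)$ over $y\neq x$.
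\end{definition}

\begin{definition}[\textbf{Strong Stochastic Transitivity}]
$P$ satisfies SST if, for some total order, $i\succ j$ implies $P(i,j)>\frac12$, and $i\succ j\succ k$ implies $P(i,k)\ge\max\{P(i,j),P(j,k)\}$.
\end{definition}

In \emph{Constrained Dueling Bandits} (Constrained-DB), the duel $(x,y)$ earns the sum of the two scores. Each arm also incurs an observed consumption vector, drawn afresh from a law that depends on the arm and on its position in the duel. We scale these vectors to lie in $[0,\frac12]^d$.

\subsection{Our Problem Setup}

\textbf{Games with Knapsacks.} A \emph{game} has a finite action set $\mathcal A$ and a polytope $\Theta\subset\mathbb R^m$ with nonempty interior. The learner knows the game but not the parameter $\theta\in\Theta$. A play of action $a$ has three effects.
\begin{enumerate}
\item It earns an unobserved mean reward $r_\theta(a)\in[0,1]$, affine in $\theta$.
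\item It returns at most $J$ finite-valued signals, independent of each other and of the past. Let $O_a$ be the disjoint union of their alphabets. Symbol $o\in O_a$ appears with probability $q_\theta(a,o)$, affine in $\theta$.
\item It consumes resources. Each symbol carries a known nonnegative vector, and the consumption is the sum of these vectors over the symbols returned. It lies in $[0,1]^d$ and has mean $u_\theta(a)$.
\end{enumerate}
The \emph{idle} action $0\in\mathcal A$ has no reward, signal or consumption. We assume $T\ge2$, $J\ge1$ and $1\le B\le T$, and put $\rho=B/T$ and $S=1+\sum_a|O_a|$. The last round $\tau$ is the first in which the total consumption of some resource exceeds $B$, or $T$ if there is no such round.

\begin{remark}
Finite stochastic partial monitoring is the case where $J=1$ and $\Theta$ is the simplex of outcome distributions. Constrained-DB with finite-valued consumptions is a game, for Borda scores or for Condorcet scores with a given winner, over any polytope of instances. Contexts from a known finite distribution are covered by taking policies as actions.
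\end{remark}

\textbf{Benchmark.} A \emph{mixture} is a distribution $\pi$ on $\mathcal A$, and functions of actions extend linearly to mixtures. Idling is allowed in the benchmark, which is
\begin{equation}
V(\theta)=\max_\pi\ r_\theta(\pi)\quad\text{such that}\quad u_\theta(\pi)\le\rho\one. \tag{$\mathtt{LP}$}
\end{equation}
A mixture is \emph{$\eps$-optimal at $\theta$} if it is feasible for this LP and has reward at least $V(\theta)-\eps$. Let
\[
\OPT(\theta)=TV(\theta),\qquad U=\max_{\theta\in\Theta}\OPT(\theta),\qquad F=U/\sqrt B .
\]
The term $F$ is standard in knapsack problems. Because consumption is random, even a learner who knows $\theta$ can fall short of the LP by this order.

\textbf{Regret.} The regret of a learner is $\REG(\theta)=\OPT(\theta)-\E_\theta\sum_{t\le\tau}r_\theta(a_t)$. The minimax regret is $\REG^*=\inf\sup_\theta\REG(\theta)$, with the infimum over all learners. The same definitions apply to any class of Constrained-DB instances.

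\textbf{Additional Notation.} With $0/0=0$, define
\[
\chi^2_a(\theta'\|\theta)=\sum_{o\in O_a}\frac{(q_{\theta'}(a,o)-q_\theta(a,o))^2}{q_\theta(a,o)},\qquad
H^2_a(\theta,\theta')=\sum_{o\in O_a}\Big(\sqrt{q_\theta(a,o)}-\sqrt{q_{\theta'}(a,o)}\Big)^2,
\]
and $\chi^2_\pi=\sum_a\pi(a)\chi_a^2$. A tilde on order notation hides logarithmic factors. Implied constants are universal, except in Section~\ref{sec:class} and Appendix~\ref{app:class}.

\section{Lower Bounds}

Full proofs for this section are in Appendix~\ref{app:lower}.

\subsection{Lower Bound for General Games}

\begin{definition}[\textbf{Hidden Value}]
Let $R\ge0$. A pair $\theta^+,\theta^-\in\Theta$ with midpoint $\theta$ is \emph{$R$-hidden} if
\begin{align}
&\tfrac12\big(\OPT(\theta^+)+\OPT(\theta^-)\big)-\OPT(\theta)\ge R, \tag{H1}\label{H1}\\
&T\chi^2_\pi(\theta^+\|\theta)\le\tfrac1{32}\quad\text{for every $\pi$ that is $(R/T)$-optimal at $\theta$.}\tag{H2}\label{H2}
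\end{align}
The \emph{hidden value} $\HV=\HV(T,B)$ is the supremum of the $R$ for which an $R$-hidden pair exists.
\end{definition}

Condition \eqref{H1} says that knowing which instance holds is worth $R$. Condition \eqref{H2} says that a sacrifice of $R$ does not buy this knowledge within the budget. The definition involves no sequential strategy.

\begin{theorem}\label{thm:lower}
For every game, horizon and budget, $\REG^*\ge\frac15\HV-6\ln(2d)F$.
\end{theorem}

\emph{Proof sketch.} Suppose the learner has small regret at the midpoint. By \eqref{H2}, its histories under $\theta^+$ and $\theta^-$ overlap with constant probability. Add a penalty for overspending to the regret. The penalized regrets under $\theta^+$ and $\theta^-$ are nonnegative, and by \eqref{H1} they sum to at least $2R$ on every history. The expected penalty is $\cO(F\ln 2d)$. \qed

\subsection{Lower Bound for Condorcet Constrained-DB}

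Let $\REG^*_\Delta$ be the minimax regret for Condorcet scores over all $K$-armed instances that have a winner with margin $\Delta$. The winner and the consumption laws are unknown. Define
\[
\Psi=T\min\Big\{1,\ \Big(\frac KB\Big)^{1/3}+\frac{K}{B\Delta^2}\Big\}.
\]

\begin{theorem}\label{thm:cwlower}
Let $K\ge4$, $\Delta\le1/8$ and $B\le T/8$. Then $\REG^*_\Delta+1=\Omega(\Psi)$, even with one resource and known deterministic consumptions. The bound $\Omega(T\min\{1,(K/B)^{1/3}\})$ holds even under SST.
\end{theorem}

In particular, without a margin the minimax regret is linear at every budget $B\le T/8$. Transitivity does not restore the unconstrained rate $\sqrt{KT}$.

\section{Algorithm and Regret Bound}

A point $\bar\theta$ of a convex set $C\subset\mathbb R^m$ is \emph{central} if $\bar\theta+(\bar\theta-\theta)/m\in C$ for all $\theta\in C$. The centroid of a nonempty compact convex set is central, by the Minkowski--Radon inequality \citep{gru63}. If $C$ is given by affine inequalities $\ell_i\ge0$, centrality means $(m+1)\ell_i(\bar\theta)\ge\max_C\ell_i$ for all $i$. Hence every step of Algorithm~\ref{alg} can be carried out by linear programming.

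\begin{algorithm}[t]
\caption{$\mathtt{Center}$-$\mathtt{LP}$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the game, $T$, $B$, and a price of information $\eta>0$. Put $L=\ln(2ST^2)$.
\FOR{$t=1,\dots,\tau$}
\STATE Let $n_a$ be the number of past plays of $a$, and $\hat q(a,o)$ the frequency of $o$ in those plays.
\STATE Form the polytope
\[
\Theta_t=\Big\{\theta\in\Theta:\big|\sqrt{q_\theta(a,o)}-\sqrt{\hat q(a,o)}\big|\le\sqrt{L/n_a}\ \text{ whenever } n_a\ge1,\ o\in O_a\Big\}.
\]
\STATE If $\Theta_t$ is empty, idle in this round. Otherwise find a central point $\bar\theta_t$ of $\Theta_t$.
\STATE Set $w_t(a)=1/T+8|O_a|L/(n_a+1)$.
\STATE Let $\pi_t$ maximize $r_{\bar\theta_t}(\pi)+\eta\,w_t(\pi)$ subject to $u_{\bar\theta_t}(\pi)\le\rho\one$, and play $a_t\sim\pi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[\textbf{The bonus}]
The bonus pays for information. It is not a confidence bound on the reward, which may be impossible to estimate. For $\eta\approx\sqrt T$ it dominates the usual width $1/\sqrt{n_a}$. For $\eta\approx T^{2/3}$ it acts like forced exploration. In every case the LP charges exploration for the resources it uses.
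\end{remark}

\begin{remark}[\textbf{Tuning}]
The choice of $\eta$ needs an upper bound on $\HV+F$. This number does not depend on the unknown parameter and can be computed in advance by quantifier elimination. We do not claim that this one-time computation is efficient.
\end{remark}

\begin{theorem}\label{thm:upper}
Fix a game, a horizon and a budget, and let $R\ge\HV+3F+1$.
\begin{enumerate}
\item[(a)] With $\eta=14000(m+1)R\ln(6T^2)$, Algorithm~\ref{alg} satisfies, for all $\theta\in\Theta$,
\[
\REG(\theta)=\cO\big((m^2S\ln^3(ST)+\ln 2d)\,R\big).
\]
\item[(b)] With other choices of $\bar\theta_t$, $w_t$ and $\eta$, the rule in Step 7 satisfies, for all $\theta\in\Theta$,
\[
\REG(\theta)=\cO\big((Jm^5\ln^6T+\ln 2d)\,R\big).
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives our characterization:
\begin{equation}\label{eq:main}
\tfrac15\HV-\tO(F)\ \le\ \REG^*\ \le\ \tO\big(\min\{m^2S,\,Jm^5\}\big)\,(\HV+F+1).
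\end{equation}
It needs no assumption of observability, nondegeneracy or large budget. The core of the upper bound is a deterministic statement about one round.

\begin{lemma}\label{lem:key}
Let $\theta_0,\theta_1\in\Theta$, $D\ge1$ and $\bar\theta=(\theta_0+D\theta_1)/(D+1)$. Suppose $w(a)\ge\max\{H_a^2(\theta_0,\theta_1),1/T\}$ for all $a$. Let $R\ge\HV+3F+1$ and $\eta=14000(D+1)R\ln(6T^2)$. If $\hat\pi$ maximizes $r_{\bar\theta}+\eta w$ among the mixtures feasible at $\bar\theta$, then
\[
V(\theta_0)-r_{\theta_0}(\hat\pi)\le6(D+1)\,\eta\,w(\hat\pi),\qquad
u_{\theta_0}(\hat\pi)\le\big(\rho+3\sqrt B\,w(\hat\pi)\big)\one .
\]
\end{lemma}

\emph{Proof sketch.} We work on the segment $[\theta_0,\theta_1]$. Details are in Appendix~\ref{app:upper}.

\textbf{Step 1:} Consumption is observed. So a mixture that is feasible at one point of the segment overspends elsewhere only by an amount controlled by its information $w$.

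\textbf{Step 2:} A mixture that is near-optimal somewhere on the segment carries little information. Otherwise the bonus would have made it preferable to $\hat\pi$.

\textbf{Step 3:} Short steps along the segment therefore satisfy \eqref{H2}. Since $R>\HV$, they violate \eqref{H1}. Thus $V$ is nearly concave at small scales.

\textbf{Step 4:} A martingale walk from $\bar\theta$ to the endpoints adds up these local inequalities. It bounds the error of $\hat\pi$ by a multiple of its bonus plus half of that same error.

Theorem~\ref{thm:upper} follows because the weights have a sum that is polylogarithmic in $T$. \qed

\medskip
For Condorcet scores with an unknown winner, we first find the winner by a knockout tournament. We then estimate all scores against it, and learn the consumptions while exploiting.

\begin{theorem}\label{thm:cwupper}
For all $K$, $d$, $\Delta$ and $1\le B\le T$, and arbitrary consumption laws, $\REG^*_\Delta=\tO(\Psi)$. The bound is attained by a polynomial-time algorithm.
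\end{theorem}

With Theorem~\ref{thm:cwlower}, this shows that the budget needed for learning is $K/\Delta^2$, up to logarithms.

\section{Classification of Regret Rates}\label{sec:class}

In this section the game and $\rho\in(0,1]$ are fixed, $B=\rho T$, and $T\to\infty$. Implied constants may depend on the game and on $\rho$. Proofs are in Appendix~\ref{app:class}.

\begin{theorem}[\textbf{Classification}]\label{thm:class}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\REG^*\le\tO(\sqrt T)$.
\item[(ii)] $\REG^*=\tilde\Theta(T^\alpha)$ for a rational $\alpha\in(1/2,2/3]$.
\item[(iii)] $\REG^*=\Omega(T)$.
\end{enumerate}
Case (iii) holds if and only if $V$ is not affine on some segment of $\Theta$ along which $q_\theta$ is constant. If $u_\theta$ does not depend on $\theta$, case (ii) occurs only with $\alpha=2/3$.
\end{theorem}

\begin{theorem}[\textbf{Every exponent occurs}]\label{thm:exotic}
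Let $\rho=1/2$.
\begin{enumerate}
\item[(a)] For every rational $\alpha\in(1/2,2/3]$ there is a two-parameter affine family of Condorcet Constrained-DB instances, with a known winner of margin $1/36$, for which $\REG^*=\tilde\Theta(T^\alpha)$.
\item[(b)] There is a partial monitoring game with eight outcomes, three non-idle actions and one resource for which $\REG^*=\tilde\Theta(T^{3/5})$, where $\Theta$ is the full simplex of outcome distributions.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} The hidden value is a semialgebraic function of $T$, so it grows like a rational power. For part (a), a chain of constraints with one unknown coefficient $s$ restricts an informative duel to a fraction $s^n$ of the rounds. The same chain restricts the decision that needs this information to a fraction $s^k$. Large $s$ makes learning free, and small $s$ makes the decision unimportant. The worst $s$ tends to zero with $T$ and gives $\alpha=(2n-2k)/(3n-2k)$. \qed

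\section{Conclusion}

The difficulty of learning from indirect feedback under a budget is measured by the convexity of the LP value that near-optimal play cannot detect. This yields one algorithm for all finite games, and a classification with infinitely many rates in place of the classical four. We also obtained the optimal rate for Condorcet Constrained-DB.

Several questions remain. The bounds in \eqref{eq:main} do not resolve regret below the knapsack term $F$, and they are not tight in the dimension. They assume an affine model, which excludes logistic preferences. Finally, Theorem~\ref{thm:exotic}(a) uses a number of resources that depends on $\alpha$, and we do not know which exponents occur for a fixed $d$.

\appendix

\section{Auxiliary Results}

\textbf{Thinning.} Suppose $u_\theta(\pi)\le(1+\nu)\rho\one$ with $\nu\ge0$. The \emph{thinned} mixture follows $\pi$ with probability $1/(1+\nu)$ and idles otherwise. It is feasible at $\theta$, so
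\begin{equation}\label{eq:thin}
r_\theta(\pi)\le(1+\nu)V(\theta)\le V(\theta)+\nu U/T .
\end{equation}
Consequently, changing all mean rewards and consumptions by at most $\delta$ changes $V$ by at most $(1+1/\rho)\delta$.

\textbf{Concentration.} Let $\hat p$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $p$. The Chernoff--Hoeffding bound and the inequality $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give
\begin{equation}\label{eq:conc}
\PP\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{L/n}\big)\le2e^{-L}.
\end{equation}

In the next lemma, $\pi_t$ is the conditional law of $a_t$ given the past. Its proof uses only that a round's consumption lies in $[0,1]^d$ and has conditional mean $u_\theta(a_t)$.

\begin{lemma}\label{lem:acct}
Let $X$ be the total consumption vector up to round $\tau$.
\begin{enumerate}
\item[(a)] If $Y$ is $\sum_{t\le\tau}u_\theta(a_t)$ or $\sum_{t\le\tau}u_\theta(\pi_t)$, then $\E\|X-Y\|_\infty\le4\ln(2d)\sqrt B$.
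\item[(b)] Suppose $r_\theta(\pi_t)\ge V(\theta)-e_t$ and $u_\theta(\pi_t)\le(\rho+z_t)\one$ for all $t\le\tau$, where $e_t,z_t\ge0$ are random. Then
\[
\REG(\theta)\le\E\sum_{t\le\tau}e_t+\frac{\OPT(\theta)}B\Big(\E\sum_{t\le\tau}z_t+4\ln(2d)\sqrt B\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta=\pm1/(2\sqrt B)$. A variable $x\in[0,1]$ with mean $y$ satisfies $\E(1+\zeta)^x\le1+\zeta y\le e^{\zeta y}$. Optional stopping gives $\E[(1+\zeta)^{X_j}e^{-\zeta Y_j}]\le1$. Since $\ln(1+\zeta)\ge\zeta-\zeta^2$ and $X_j\le B+1\le2B$, we get $\E e^{\zeta(X_j-Y_j)}\le e^{1/2}$. Sum over $j$ and both signs and apply Jensen's inequality. This yields $\E\|X-Y\|_\infty\le2\sqrt B(\ln 2d+\frac12)$.

(b) The regret is at most $\E\sum_{t\le\tau}e_t+V(\theta)\,\E(T-\tau)$. If $\tau<T$, then $X_j>\rho T$ for some $j$. With $Y=\sum_{t\le\tau}u_\theta(\pi_t)$, this gives $\rho(T-\tau)\le\sum_{t\le\tau}z_t+\|X-Y\|_\infty$. Now apply (a).
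\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a learner and an $R$-hidden pair $\theta^\pm$ with midpoint $\theta$. It suffices to show that the regret is at least $R/5-6\ln(2d)F$ at one of these three parameters. Let the learner idle after $\tau$, and let $\hat\pi$ be the empirical distribution of its $T$ actions.

\textbf{Step 1: Penalized regret.} For $\vartheta\in\Theta$ define
\[
\nu_\vartheta=\max_j\big(u_\vartheta(\hat\pi)_j/\rho-1\big)_+,\qquad
G_\vartheta=\OPT(\vartheta)-Tr_\vartheta(\hat\pi)+U\nu_\vartheta .
\]
By \eqref{eq:thin}, $G_\vartheta\ge0$. Realized consumption is at most $B+1$, so Lemma~\ref{lem:acct}(a) gives $\E_\vartheta\nu_\vartheta\le(1+4\ln(2d)\sqrt B)/B$. Hence
\begin{equation}\label{eq:pen}
\E_\vartheta G_\vartheta\le\REG(\vartheta)+6\ln(2d)F .
\end{equation}
As functions of $\vartheta$, the reward $r_\vartheta(\hat\pi)$ is affine and $\nu_\vartheta$ is convex. By \eqref{H1}, on every history,
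\begin{equation}\label{eq:sum}
G_{\theta^+}+G_{\theta^-}\ge2R+2G_\theta\ge2R .
\end{equation}

\textbf{Step 2: Information at the midpoint.} If $\REG(\theta)>R-F$ we are done, so assume otherwise. The mixture $\bar\pi=\E_\theta\hat\pi$ satisfies $Tu_\theta(\bar\pi)\le(B+1)\one$. Thinning it with $\nu=1/B$ loses total reward at most $U/B\le F$. The thinned mixture is therefore $(R/T)$-optimal at $\theta$. Since $1+\nu\le2$, condition \eqref{H2} gives $T\chi^2_{\bar\pi}(\theta^+\|\theta)\le1/16$.

\textbf{Step 3: Change of measure.} To each observed symbol attach $\xi=q_{\theta^+}(a,o)/q_\theta(a,o)-1$. The laws of the history under $\theta^\pm$ have densities $\prod(1\pm\xi)$ with respect to $\PP_\theta$. Under $\PP_\theta$ the $\xi$ are martingale differences, and $\E_\theta\sum\xi^2\le1/16$ by Step 2.

By the Markov and Chebyshev inequalities, with probability at least $1/2$ we have both $\sum\xi^2\le1/4$ and $|\sum\xi|\le1/2$. On this event every $|\xi|\le1/2$, so $\ln(1\pm\xi)\ge\pm\xi-\xi^2$ and both densities are at least $e^{-3/4}$. By \eqref{eq:sum} and $G_{\theta^\pm}\ge0$,
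\[
\E_{\theta^+}G_{\theta^+}+\E_{\theta^-}G_{\theta^-}\ge e^{-3/4}R\ge2R/5 .
\]
Inequality \eqref{eq:pen} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cwlower}}

In either position, an \emph{expensive} arm consumes $1/2$ and a \emph{cheap} arm consumes $\rho$. We use two families. Each has a reference matrix $P_0$ and instances $P_1,\dots,P_n$ with $n\ge K/3$. Pairs not mentioned are tied.
\begin{enumerate}
\item \textbf{Unknown scores.} There is one expensive arm and there are $n=K-1$ cheap arms. Under $P_0$, each cheap arm beats the expensive arm with probability $1/4$. Under $P_i$, this probability is $1/4+\eps$ for the cheap arm $g(i)=i$. Put $\delta=\eps=\frac18\min\{1,(K/B)^{1/3}\}$.
\item \textbf{Unknown winner.} There are $n=2\lfloor(K-2)/2\rfloor$ expensive arms and the rest are cheap. A map $g$ sends half of the expensive arms to one cheap arm and half to another. In all matrices, $g(i)$ beats expensive arm $i$ with probability $3/8$, and the other cheap arms beat $i$ with probability $1/4$. Under $P_i$, arm $i$ beats each other expensive arm with probability $1/2+\Delta$. Put $\eps=1/8$ and $\delta=\Delta$.
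\end{enumerate}
In both families, $P_i$ has an expensive winner with margin $\Delta$. Arm $g(i)$ has score $1/4+\eps$, and the other cheap arms have score $1/4$. Playing $(g(i),g(i))$ in half of the rounds and idling otherwise is feasible, so $\OPT\ge T(1/4+\eps)$.

Count appearances of arms in the rounds strictly before $\tau$. Write $N_e$ for expensive arms, $N_c$ for cheap arms and $N_x$ for arm $x$. Then $\rho N_c+N_e/2\le B$, and in particular $N_c\le T$. The total reward under $P_i$ is at most $1+N_e/2+N_c/4+\eps N_{g(i)}$. Since $\rho\le1/8$,
\begin{equation}\label{eq:cw}
\REG(P_i)+1\ge\E_i\Big[\eps\,(T-N_{g(i)})+\frac{N_e}{16\rho}\Big].
\end{equation}

Let $k=n/(96\delta^2)$ and $\mathcal E_i=\{N_e<k,\ N_{g(i)}>T/2\}$. At most one cheap arm has $N_x>T/2$, so $\frac1n\sum_i\PP_0(\mathcal E_i)\le\frac12$.

Stop the history just before the outcome of the $\lceil k\rceil$-th duel that involves an expensive arm, if there is one. Consumption is deterministic, so the stopped history determines $\mathcal E_i$. Only duels with an expensive arm distinguish $P_0$ from $P_i$. Each does so for at most two values of $i$, with KL divergence at most $6\delta^2$. The KL divergence between the stopped laws, averaged over $i$, is thus at most $12k\delta^2/n=1/8$.

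By the Pinsker and Jensen inequalities, $\PP_i(\mathcal E_i)\le3/4$ for some $i$. For this $i$, the right side of \eqref{eq:cw} is at least
\[
\frac14\min\Big\{\frac{\eps T}2,\frac k{16\rho}\Big\}=\Omega\Big(T\min\Big\{\eps,\frac K{B\delta^2}\Big\}\Big).
\]
The two families give the two terms of $\Psi$.

For the SST claim, take the first family. In $P_i$, order the cheap arms with $i$ first, and let each beat all later ones with probability $1/2+\varsigma$. For small $\varsigma>0$ this satisfies SST and leaves the scores unchanged. The regret is continuous in $\varsigma$, so we may let $\varsigma\to0$. \qed

\section{Proof of Regret Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\theta_s=(1-s)\theta_0+s\theta_1$ and $\bar s=D/(D+1)$, so that $\bar\theta=\theta_{\bar s}$. Write $r_s$, $u_s$ and $V(s)$ for the quantities at $\theta_s$. Put $\mu(s)=\min\{s,1-s\}$ and $\beta=\eta w(\hat\pi)$. Note that $\beta\ge\eta/T\ge R/T\ge1/T$.

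\textbf{Step 1: Moving a mixture along the segment.} For $s<s'$, the pair $(\theta_s,\theta_{s'})$ is a convex combination of $(\theta_0,\theta_0)$, $(\theta_0,\theta_1)$ and $(\theta_1,\theta_1)$, with weight $s'-s$ on the second. Joint convexity of $H_a^2$ gives $H_a^2(\theta_s,\theta_{s'})\le|s-s'|w(a)$.

Let $\pi$ be feasible at $\theta_s$, let $s'\in[0,1]$, and put $\delta=|s-s'|w(\pi)$. Let $C_j(a,o)\in[0,1]$ be the amount of resource $j$ carried by symbol $o$. Then $\sqrt{u_s(\pi)_j}$ is the Euclidean norm of the vector with entries $\sqrt{\pi(a)C_j(a,o)q_{\theta_s}(a,o)}$. The triangle inequality gives $u_{s'}(\pi)_j\le(\sqrt\rho+\sqrt\delta)^2$. Moreover $2\sqrt{\delta/\rho}\le(T\delta+1)/\sqrt B$ and $\delta/\rho\le T\delta/\sqrt B$. Therefore
\begin{equation}\label{eq:over}
u_{s'}(\pi)\le(1+\nu)\rho\one,\qquad\text{where}\quad\nu=\frac{2T\delta+1}{\sqrt B}\le\frac{3Tw(\pi)}{\sqrt B}.
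\end{equation}
Taking $\pi=\hat\pi$ and $s'=0$ proves the second claim of the lemma. By \eqref{eq:thin} and $R\ge3F$, we also get
\begin{equation}\label{eq:sub}
r_{s'}(\pi)\le V(s')+R\,|s-s'|\,w(\pi)+R/T .
\end{equation}

The first claim is immediate if $\beta>U/T$, so assume $\beta\le U/T$. Thin $\pi$ using \eqref{eq:over} with $s'=\bar s$, and compare the result with $\hat\pi$. This gives $r_{\bar s}(\pi)+\eta w(\pi)\le(1+\nu)(r_{\bar s}(\hat\pi)+\beta)$. Since $r_{\bar s}(\hat\pi)+\beta\le2U/T$,
\begin{equation}\label{eq:bonus}
\eta w(\pi)\le r_{\bar s}(\hat\pi)-r_{\bar s}(\pi)+\beta+2Rw(\pi).
\end{equation}

\textbf{Step 2: Near-optimal mixtures carry little information.} Define
\[
f(s)=V(s)-r_s(\hat\pi),\qquad\Gamma=\max\{f(0),f(1),\beta\}.
\]
We will show that $\Gamma\le6(D+1)\beta$. The choice of $\hat\pi$ gives $f(\bar s)\le\beta$. Inequality \eqref{eq:sub} applied to $\hat\pi$ gives $f\ge-2Rw(\hat\pi)\ge-\beta$ on $[0,1]$.

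Let $s\in(0,1)$ and let $\pi$ be $(R/T)$-optimal at $\theta_s$. Consider the affine function $\ell(y)=r_y(\pi)-r_y(\hat\pi)$. We have $\ell(s)\ge f(s)-R/T\ge-2\Gamma$. By \eqref{eq:sub},
\[
\ell(0)\le2\Gamma+Rs\,w(\pi),\qquad\ell(1)\le2\Gamma+R(1-s)w(\pi).
\]
So the slope of $\ell$ lies between $-4\Gamma/s-Rw(\pi)$ and $4\Gamma/(1-s)+Rw(\pi)$. It follows that $-\ell(\bar s)\le2\Gamma+4\Gamma/\mu(s)+Rw(\pi)$. Substituting into \eqref{eq:bonus} gives $(\eta-3R)w(\pi)\le3\Gamma+4\Gamma/\mu(s)\le6\Gamma/\mu(s)$. As $\eta\ge6R$,
\begin{equation}\label{eq:info}
w(\pi)\le\frac{12\,\Gamma}{\eta\,\mu(s)} .
\end{equation}

\textbf{Step 3: Local concavity.} Define $\lambda>0$ by $\lambda^2=\eta/(768\,T\Gamma)$. Then $\lambda^2\le1/768$. For every symbol,
\[
q_{\theta_s}\ge\mu(s)(q_{\theta_0}+q_{\theta_1})\ge\tfrac12\mu(s)\big(\sqrt{q_{\theta_0}}+\sqrt{q_{\theta_1}}\big)^2 .
\]
Hence $\chi_a^2(\theta_{s+\lambda\mu(s)}\|\theta_s)\le2\lambda^2\mu(s)H_a^2(\theta_0,\theta_1)\le2\lambda^2\mu(s)w(a)$. By \eqref{eq:info}, every $\pi$ that is $(R/T)$-optimal at $\theta_s$ satisfies
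\[
T\chi^2_\pi(\theta_{s+\lambda\mu(s)}\|\theta_s)\le24\,T\lambda^2\Gamma/\eta=1/32 .
\]
Thus the pair $\theta_{s\pm\lambda\mu(s)}$ satisfies \eqref{H2}. Since $R>\HV$, it violates \eqref{H1}. As $f-V$ is affine,
\begin{equation}\label{eq:concave}
\tfrac12f\big(s+\lambda\mu(s)\big)+\tfrac12f\big(s-\lambda\mu(s)\big)\le f(s)+R/T\qquad\text{for all }s\in(0,1).
\end{equation}

\textbf{Step 4: A walk to the endpoints.} Let $s_0=\bar s$ and $s_{i+1}=s_i\pm\lambda\mu(s_i)$, with independent fair signs. This is a martingale in $(0,1)$. Run it for
\[
n=\lceil8\lambda^{-2}\ln(6T^2)\rceil\le9\lambda^{-2}\ln(6T^2)
\]
steps. By \eqref{eq:concave} and the choice of $\eta$,
\[
\E f(s_n)\le\beta+\frac{nR}T\le\beta+\frac{6912\ln(6T^2)R\,\Gamma}{\eta}\le\beta+\frac{\Gamma}{2(D+1)} .
\]
The two possible steps multiply $\mu$ by at most $1+\lambda$ and $1-\lambda$, and $\frac12(\sqrt{1+\lambda}+\sqrt{1-\lambda})\le1-\lambda^2/8$. Hence
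\[
\E\mu(s_n)\le\E\sqrt{\mu(s_n)}\le e^{-n\lambda^2/8}\le1/(6T^2).
\]
By the sentence following \eqref{eq:thin} and $1/\rho\le T$, the function $f$ is $3T$-Lipschitz. So $f(s)\ge(1-s)f(0)+sf(1)-6T\mu(s)$. Take expectations at $s_n$, use $\E s_n=\bar s$ and $1/T\le\beta$, and add $\beta$ to both sides:
\[
(1-\bar s)\big(f(0)+\beta\big)+\bar s\big(f(1)+\beta\big)\le3\beta+\frac{\Gamma}{2(D+1)} .
\]
Both brackets are nonnegative, and both weights are at least $1/(D+1)$. Therefore $\Gamma\le3(D+1)\beta+\Gamma/2$, which gives $f(0)\le\Gamma\le6(D+1)\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\theta$ be the true parameter, and fix $D\ge1$ and $\eta$ as in Lemma~\ref{lem:key}. Consider any centers $\bar\theta_t$ and weights $w_t\ge1/T$ computed from the past. Call round $t$ \emph{good} if
\[
\theta'_t:=\bar\theta_t+(\bar\theta_t-\theta)/D\in\Theta\qquad\text{and}\qquad w_t(a)\ge H_a^2(\theta,\theta_t')\ \text{ for all }a .
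\]
Suppose that each round fails to be good with probability at most $1/T$, and that $\E\sum_{t\le\tau}w_t(a_t)\le W$ with $W\ge1$.

In good rounds, apply Lemma~\ref{lem:key} with $(\theta_0,\theta_1)=(\theta,\theta_t')$. It lets us take $e_t=6(D+1)\eta w_t(\pi_t)$ and $z_t=3\sqrt B\,w_t(\pi_t)$ in Lemma~\ref{lem:acct}(b). In other rounds take $e_t=z_t=1$. Then
\begin{equation}\label{eq:template}
\REG(\theta)\le6(D+1)\eta W+1+F(3W+1+4\ln 2d)=\cO\big((D^2W\ln T+\ln 2d)R\big).
\end{equation}

\textbf{Part (a).} Take $D=m$. By \eqref{eq:conc} and a union bound, with probability at least $1-1/T$ we have $\theta\in\Theta_t$ for all $t$. In that case $\theta_t'\in\Theta_t$ by centrality. Then $H_a^2(\theta,\theta'_t)$ is at most $4|O_a|L/n_a$ if $n_a\ge1$, and at most $|O_a|$ if $n_a=0$. So all rounds are good. Summing harmonic series shows that we may take $W=1+8SL(1+\ln T)$. Now apply \eqref{eq:template}.

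\textbf{Part (b).} We use a tempered posterior, as in \citet{zhang06}, and the shrinking argument of \citet{bk99}. Pad each action with constant signals so that it has exactly $J$. In round $t$, pick one of the $J$ signals uniformly at random and let $o_t$ be its value. Let $p_t$ be the density on $\Theta$ proportional to
\[
\Lambda_t(\vartheta)=\prod_{i<t}\sqrt{q_\vartheta(a_i,o_i)} .
\]
It is log-concave. Let $\bar\theta_t$ be its mean. For a large universal constant $C$, put
\[
D=Cm\ln T,\qquad w_t(a)=\frac1T+8D^2\sum_{o\in O_a}\Var_{\vartheta\sim p_t}\sqrt{q_\vartheta(a,o)} .
\]

\emph{The sum of the weights.} Let $Z_t$ be the average of $\Lambda_t(\vartheta)/\Lambda_t(\theta)$ over uniform $\vartheta\in\Theta$, with the learner idle after $\tau$. Then $Z_1=1$ and
\begin{equation}\label{eq:Z}
\E[Z_{t+1}/Z_t\mid\text{past},a_t]=1-\tfrac1{2J}\,\E_{\vartheta\sim p_t}H^2_{a_t}(\vartheta,\theta).
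\end{equation}
Let $\vartheta^*$ maximize $\Lambda_t$. On the set $(1-1/T)\vartheta^*+\Theta/T$ we have $\Lambda_t\ge(1-1/T)^{T/2}\Lambda_t(\vartheta^*)\ge\Lambda_t(\vartheta^*)/2$. So for $t\le T+1$,
\begin{equation}\label{eq:shrink}
Z_t\ge\tfrac12T^{-m}\,\Lambda_t(\vartheta^*)/\Lambda_t(\theta)\ge\tfrac12T^{-m}.
\end{equation}
Apply Jensen's inequality to the logarithm in \eqref{eq:Z} and sum over $t$. With \eqref{eq:shrink}, this gives $\E\sum_t\E_{\vartheta\sim p_t}H^2_{a_t}(\vartheta,\theta)\le2J(m\ln T+1)$. A variance is at most the mean squared distance to any fixed point. We may therefore take $W=\cO(JD^2m\ln T)$.

\emph{Good rounds.} By \eqref{eq:Z}, $\E Z_t\le1$. So $Z_t\le T$ with probability at least $1-1/T$, and we show that the round is then good. By \eqref{eq:shrink}, $p_t(\theta)\ge\max p_t/(2T^{m+1})$.

Let $\ell$ be a nonconstant affine function and $\delta=\E_{p_t}|\ell-\ell(\bar\theta_t)|$. Borell's lemma \citep{bor74} for log-concave measures gives $p_t(|\ell-\ell(\bar\theta_t)|\ge y\delta)\le2e^{-cy}$ for all $y\ge0$, with a universal $c>0$. The set $A=\{\vartheta\in\Theta:|\ell(\vartheta)-\ell(\bar\theta_t)|\le2\delta\}$ has mass at least $1/2$. By log-concavity, $p_t((\theta+\vartheta)/2)\ge p_t(\vartheta)/\sqrt{2T^{m+1}}$. So the set $(\theta+A)/2$ has mass at least $2^{-m-1}/\sqrt{2T^{m+1}}$. On this set, $|\ell-\ell(\bar\theta_t)|\ge\frac12|\ell(\theta)-\ell(\bar\theta_t)|-\delta$. Comparing with the tail bound gives, for $C$ large enough,
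\begin{equation}\label{eq:dev}
|\ell(\theta)-\ell(\bar\theta_t)|\le D\delta/2 .
\end{equation}
This also holds trivially for constant $\ell$.

Now suppose $\ell\ge0$ on $\Theta$. Then $\delta\le2\ell(\bar\theta_t)$, so \eqref{eq:dev} gives $\ell(\theta_t')\ge0$. This holds for all such $\ell$, hence $\theta_t'\in\Theta$. For independent $\vartheta,\vartheta'\sim p_t$, Jensen's inequality and Cauchy--Schwarz give
\[
\delta^2\le\big(\E|\ell(\vartheta)-\ell(\vartheta')|\big)^2\le8\,\ell(\bar\theta_t)\Var_{p_t}\sqrt\ell .
\]
Also $\max\{\ell(\theta),\ell(\theta'_t)\}\ge\ell(\bar\theta_t)$, and $|\ell(\theta)-\ell(\theta_t')|\le D\delta$ by \eqref{eq:dev}. Therefore
\[
\Big(\sqrt{\ell(\theta)}-\sqrt{\ell(\theta'_t)}\Big)^2\le D^2\delta^2/\ell(\bar\theta_t)\le8D^2\Var_{p_t}\sqrt\ell .
\]
Take $\ell(\vartheta)=q_\vartheta(a,o)$ and sum over $o$. The round is good, and \eqref{eq:template} gives the claim. \qed

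\subsection{Proof of Theorem~\ref{thm:cwupper}}

Assume $K\le B$, since otherwise $\Psi=T$. Let $L=\ln(8dKT^2)$. The algorithm has three phases.
\begin{enumerate}
\item Run a knockout tournament of $K-1$ matches, each decided by the majority of $n_1=\lceil L/\Delta^2\rceil$ duels.
\item Duel every arm against the champion $n_2=\lceil(B/K)^{2/3}\rceil$ times. Use the win frequencies as scores.
\item In each remaining round, play an optimal mixture of the LP with these scores and with optimistic consumptions, as in \citet{ad14}. If an arm has been played $n$ times in a given position, with average consumption $\hat p$ of a resource, use the value $(\sqrt{\hat p}-\sqrt{L/n})_+^2$. Use $0$ if $n=0$.
\end{enumerate}
By Hoeffding's inequality, \eqref{eq:conc} and a union bound, the following hold with probability at least $1-1/T$. The Condorcet winner loses no match. All scores are accurate to $\eps=\sqrt{L/n_2}$. Each optimistic consumption is at most the true one, and their square roots differ by at most $\sqrt{8L/(n+1)}$.

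Apply Lemma~\ref{lem:acct}(b), with $\OPT\le T$. Take $e_t=z_t=1$ in the first two phases and on the failure event. This contributes $\cO(K(n_1+n_2)T/B)$.

In the other rounds the true optimal mixture is feasible for the algorithm's LP, so we may take $e_t=4\eps$. Put $w_t(x,y)=8L/(n_x+1)+8L/(n'_y+1)$ and $w_t(0)=0$, where $n_x$ and $n'_y$ count past plays in the first and second position. The triangle inequality bounds each mean consumption of $\pi_t$ by $(\sqrt\rho+\sqrt{w_t(\pi_t)})^2$. So we may take $z_t=2\sqrt{\rho w_t(\pi_t)}+w_t(\pi_t)$. The weights have expected sum at most $W=16KL(1+\ln T)$, so these $z_t$ have expected sum at most $2\sqrt{BW}+W$. In total,
\[
\REG=\cO\Big(\eps T+\frac TB\big(Kn_1+Kn_2+\sqrt{BW}+W+\sqrt B\ln 2d\big)\Big)
=\tO\Big(T\Big(\frac KB\Big)^{1/3}+\frac{TK}{B\Delta^2}\Big).
\]
The regret is also at most $T$. \qed

\section{Proof of the Classification}\label{app:class}

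Here $F=\cO(\sqrt T)$. By \eqref{eq:main}, it suffices to find the order of $\HV+\sqrt T$. For an $R$-hidden pair with $R>0$ we write $\eps=R/T\le1$. The \emph{gap} of a pair with midpoint $\theta$ is $\frac12(V(\theta^+)+V(\theta^-))-V(\theta)$. We use two facts.
\begin{enumerate}
\item[(F1)] If a $[0,1]$-valued function of one signal of $a$ changes its mean by $\gamma$ between $\theta$ and $\theta^+$, then $\chi^2_a(\theta^+\|\theta)\ge\gamma^2$. This is Cauchy--Schwarz.
\item[(F2)] For every action $a$, some $\eps$-optimal mixture gives $a$ mass at least $\rho\eps$. Indeed, playing $a$ with probability $\rho$ and idling otherwise is feasible. Mix this, with weight $\eps$, into an optimal mixture.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:class}}

\textbf{Rationality.} Regard $T$ as a real variable. The statement that an $R$-hidden pair exists is a first-order formula in polynomial inequalities. By the Tarski--Seidenberg theorem, $\HV(T,\rho T)+\sqrt T$ is a semialgebraic function of $T$. A positive semialgebraic function of one variable has a Puiseux expansion at infinity, so it is asymptotic to $CT^\alpha$ with $C>0$ and $\alpha$ rational \citep{bcr98}. Clearly $\alpha\in[1/2,1]$.

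\textbf{No exponent lies in $(2/3,1)$.} On a segment where $q_\theta$ is constant, the feasible set is constant, so $V$ is convex. If $V$ is not affine there, the endpoints have a positive gap and $\chi^2=0$. Then $\HV=\Omega(T)$.

Suppose instead that $V$ is affine on all such segments, and take an $R$-hidden pair. By (F2) and \eqref{H2}, $\rho R\chi_a^2\le1/32$ for all $a$. By (F1), $\|q_{\theta^+}-q_{\theta^-}\|=\cO(R^{-1/2})$. Hoffman's bound \citep{hof52} says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $(\theta^+,\theta^-)$ is within $\cO(R^{-1/2})$ of the polyhedron $\{(\theta',\theta'')\in\Theta^2:q_{\theta'}=q_{\theta''}\}$. Pairs in this polyhedron have gap zero, and $V$ is Lipschitz. Hence $R/T=\cO(R^{-1/2})$, that is, $R=\cO(T^{2/3})$.

\textbf{Known consumptions.} The feasible mixtures now form a fixed polytope. Consider the finitely many faces $\Pi$ that are the set of optimal mixtures at some interior point of $\Theta$. Fix a point $\pi_\Pi$ in the relative interior of each. Write $\partial_z$ for the derivative in $\theta$ along a direction $z$.

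Suppose that for some $\Pi$ and $z$, we have $\partial_zq(a,\cdot)=0$ for all $a$ in the support of $\pi_\Pi$, while $\partial_zr(\pi)$ is not constant over $\pi\in\Pi$. Let $\theta$ be an interior point with optimal face $\Pi$. For small $\gamma>0$, the pair $\theta\pm\gamma z$ has gap $\Omega(\gamma)$, and $\chi_a^2=\cO(\gamma^2)$ for all $a$. Decomposing into vertices shows that an $\eps$-optimal mixture puts mass $\cO(\eps)$ outside the support of $\pi_\Pi$. Taking $\gamma$ and $\eps$ to be suitable small multiples of $T^{-1/3}$ gives $\HV=\Omega(T^{2/3})$.

Otherwise, a linear form that vanishes on the kernel of a seminorm is bounded by a multiple of it. So there is a constant $C$ with
\begin{equation}\label{eq:local}
|\partial_zr(\pi)-\partial_zr(\pi')|^2\le C\sum_a\pi_\Pi(a)\|\partial_zq(a,\cdot)\|^2\qquad\text{for all }\Pi,\ z\text{ and }\pi,\pi'\in\Pi .
\end{equation}
Take an $R$-hidden pair $\theta\pm z$. Move its segment a fraction $\eps/10$ of the way toward an interior point of $\Theta$. This changes rewards and values by at most $\eps/10$. On the new segment, parametrized by $[-1,1]$, the function $V$ is convex and piecewise linear with $\cO(1)$ kinks. Its gap is at least $\eps/2$, so its largest jump in slope is some $\kappa=\Omega(\eps)$.

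Let $\Pi$ be the optimal face at that kink. Then $\pi_\Pi$ is $\cO(\kappa)$-optimal at $\theta$, and \eqref{eq:local} gives $\chi^2_{\pi_\Pi}(\theta+z\|\theta)=\Omega(\kappa^2)$. Mix $\pi_\Pi$ into an optimal mixture with weight a small multiple of $\eps/\kappa$. Condition \eqref{H2} gives $T\eps\kappa=\cO(1)$, so $R=\cO(\sqrt T)$. \qed

\subsection{Proof of Theorem~\ref{thm:exotic}(a)}

Write $(2-3\alpha)/(2-2\alpha)=k/n$ with integers $0\le2k<n$. Then $\alpha=1-n/(3n-2k)$.

\textbf{The family.} Let $\kappa=1/36$ and $\theta=(s,h)\in[0,\frac12]\times[-\kappa,\kappa]$. The arms are $L_0,\dots,L_n$, $G_0$, $G_1$ and the winner $x^{(c)}$. Set
\[
P(G_1,x^{(c)})=\tfrac12-2\kappa+h,\qquad P(L_n,G_0)=P(L_n,G_1)=\tfrac12+h .
\]
Every other non-winner has score $\frac12-2\kappa$, and all remaining pairs are tied. Call a duel \emph{regular} if it has the form $(L_i,G_0)$ or $(L_i,G_1)$.

There are $n+2$ resources. Each arm in a duel consumes $\frac14(1+\phi)$ of each resource, where $\phi=0$ except in the following cases.
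\begin{itemize}
\item Resource $j\in[n]$: a first arm $L_i$ has $\phi=\one\{i\ge j\}-\xi\one\{i\ge j-1\}$. Here $\xi\sim\mathrm{Ber}(s)$ is drawn once per duel, independently of the outcome.
\item Resource $n+1$: a second arm $G_1$ has $\phi=1$, and a first arm $L_i$ with $i\ge k$ has $\phi=-1$.
\item Resource $n+2$: a first arm outside $\{L_0,\dots,L_n\}$ has $\phi=1$, as does a second arm outside $\{G_0,G_1\}$.
\end{itemize}
The signals are the outcome of the duel and, when the first arm is some $L_i$, the coin $\xi$, which resource $1$ reveals.

\textbf{The LP.} For a mixture $\pi$, let $z_j$ be the mass of duels whose first arm is $L_i$ with $i\ge j$. Let $y$ be the mass of duels with second arm $G_1$, and $\iota$ the mass of irregular duels. If $\pi$ is feasible, then
\[
z_j\le sz_{j-1}+2\pi(0),\qquad y\le z_k+2\pi(0),\qquad\iota\le2\pi(0).
\]
By induction $z_j\le s^j+4\pi(0)$, with $s^0=1$. Hence
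\[
r_\theta(\pi)\le(1-\pi(0))(1-4\kappa)+h_+y+4\kappa\iota\le1-4\kappa+s^kh_+-\tfrac12\pi(0).
\]
The value $1-4\kappa+s^kh_+$ is attained by a feasible mixture $\pi^*$ of regular duels with $z_j=s^j$ and $y=s^k\one\{h>0\}$. So $V(\theta)=1-4\kappa+s^kh_+$, and every $\eps$-optimal mixture has $\pi(0)\le2\eps$.

\textbf{Lower bound on $\HV$.} For small $\eps>0$, take $s=\eps^{1/n}$, $h=2\eps^{1-k/n}$ and the pair $(s,\pm h)$. Its gap is $s^kh/2=\eps$. An $\eps$-optimal mixture gives mass at most $z_n+\iota\le s^n+12\eps=13\eps$ to the duels whose outcome depends on $h$. Thus $T\chi_\pi^2=\cO(T\eps h^2)=\cO(T\eps^{3-2k/n})$. Condition \eqref{H2} holds when $\eps$ is a small multiple of $T^{-n/(3n-2k)}$. So $\HV=\Omega(T^\alpha)$.

\textbf{Upper bound on $\HV$.} Let $(s\pm\sigma,h\pm\gamma)$ be $R$-hidden. The mixture $\pi^*$ always observes $\xi$, so $|\sigma|\le T^{-1/2}$ by (F1) and \eqref{H2}. Condition \eqref{H1} then gives
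\[
\eps\le s^k|\gamma|/2+\cO(T^{-1/2}).
\]
Apply \eqref{H2} to $\pi^*$, and to the mixture from (F2) with $a=(L_n,G_0)$. This gives $T\gamma^2\max\{s^n,\eps\}\le1$. Since $\max\{s^n,\eps\}\ge s^{2k}\eps^{1-2k/n}$, we get $(s^k\gamma)^2\le1/(T\eps^{1-2k/n})$. So either $\eps=\cO(T^{-1/2})$ or $T\eps^{3-2k/n}=\cO(1)$. In both cases $R=\cO(T^\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:exotic}(b)}

The outcome is $(\xi,\zeta,\omega)\in\{0,\frac14\}^3$, with an arbitrary unknown law. Write $s=\E\xi$ and $h=\E\zeta$. The non-idle actions are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Action & Reward & Consumption & Signal\\
\midrule
$1$ & $1/2$ & $(1-\xi)/2$ & $(\xi,\omega)$\\
$2$ & $1/2+\xi$ & $1-\xi/2$ & $(\xi,\omega+\zeta)$\\
$3$ & $1/2+\zeta$ & $1/2$ & $(\xi,\omega)$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{The LP.} Let $\pi'$ play actions $1$ and $2$ with probabilities $1-s$ and $s$. It is feasible and earns $\frac12+s^2$. Action $3$ is feasible and earns $\frac12+h$. The quantity $r_\theta(a)-2s(u_\theta(a)-\frac12)$ equals $\frac12+s^2$ for $a=1,2$, equals $\frac12+h$ for $a=3$, and equals $s\le\frac14$ for $a=0$. Hence $V=\frac12+\max\{s^2,h\}$, and every $\eps$-optimal mixture has $\pi(0)\le4\eps$. Feasibility also implies $\pi(2)\le s+\pi(0)$.

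\textbf{Lower bound on $\HV$.} Let $\xi$ have a small mean $s$ and be independent of $(\zeta,\omega)$. Let $(\zeta,\omega)$ equal $(0,\frac14)$, $(\frac14,0)$ and $(0,0)$ with probabilities $\frac12$, $4h$ and $\frac12-4h$. The pair given by $h=0$ and $h=2s^2$ has gap $\eps=s^2/2$. Only the signal of action $2$ depends on $h$, and $\chi_2^2=\cO(s^4)$. Every $\eps$-optimal mixture has $\pi(2)\le s+4\eps\le2s$. So \eqref{H2} holds when $s$ is a small multiple of $T^{-1/5}$, and $\HV=\Omega(T^{3/5})$.

\textbf{Upper bound on $\HV$.} Take an $R$-hidden pair with means $(s\pm\sigma,h\pm\gamma)$, where $0\le\gamma\le h$, and assume $\eps\ge T^{-1/2}$. An optimal mixture never idles, so it always observes $\xi$. Thus $|\sigma|\le T^{-1/2}\le\eps$. Condition \eqref{H1} gives
\[
\eps\le\tfrac12|\sigma|+\tfrac12\big(\gamma-|h-s^2|\big)_+,
\]
so $\gamma\ge\eps+|h-s^2|$. Since $\gamma\le h$, it follows that $s^2\ge\eps$. It also follows that $\pi'$ is $\gamma$-optimal at the midpoint.

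Because $\zeta=(\omega+\zeta)-\omega$, fact (F1) gives $\chi_1^2+\chi_2^2\ge\gamma^2/2$. So $\chi^2_{\pi'}\ge s\gamma^2/2$. Mix $\pi'$ into an optimal mixture with weight $\eps/\gamma$. Condition \eqref{H2} gives $T\eps s\gamma\le1$. As $s\ge\sqrt\eps$ and $\gamma\ge\eps$, we obtain $T\eps^{5/2}\le1$, that is, $R\le T^{3/5}$. \qed

\end{document}
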